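# Deterministic Automata for Disjunction-Free Qualitative Timeline-Based Planning by Counting Matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In qualitative timeline-based planning, the timelines of a set of state variables are constrained by synchronization rules that only compare the endpoints of tokens. Acampora et al. stated that, when all rules are *eager*, solution plans are recognized by a deterministic finite automaton of singly exponential size. The journal version of their paper corrects the statement by also forbidding disjunctions. We give a short proof of the corrected theorem that uses no other eagerness condition: every qualitative problem $P$ whose triggered rules are disjunction-free has such an automaton of size $2^{O(|P|^2)}$. This answers a question left open in the journal version. The proof counts the matches of a rule and reduces its satisfaction to order constraints between the counts. We also show that singly exponential size suffices for qualitative problems with any fixed bound on the number of disjuncts per triggered rule, and we verify that the original statement fails without such a bound.

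## 1 Introduction

Timeline-based planning describes a system by the histories of its components, called *timelines*, and by *synchronization rules* that relate them. It comes from the scheduling of space operations [11], and we follow its formalization in [3]. Plan existence is EXPSPACE-complete in general [8]. It is PSPACE-complete for *qualitative* problems, whose rules constrain the order of events but not their distance [4].

The latter result rests on a nondeterministic automaton of exponential size that accepts the solution plans. Synthesizing a strategy against an environment calls for a deterministic finite automaton (DFA), and the general construction of one is doubly exponential [2]. It is therefore natural to ask when a singly exponential DFA exists.

Acampora, Della Monica, Geatti, Gigante, Montanari, and Sala stated that one exists for qualitative problems with *eager* rules [1, Theorem 1]. Their automaton matches events to rules greedily. Its states are built from blueprints, snapshots, and viewpoints, and a linearity condition bounds their number. The correctness proof is omitted in [1].

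As printed, that theorem is false, because its eager rules may contain arbitrary disjunctions. This was pointed out by Della Monica, Montanari, and Sala in the journal version [5, footnote 1 and Section 5]. They redefine eager rules to be both disjunction-free and *unambiguous*, a syntactic condition that makes greedy matching safe, and they prove the theorem in that form. Theirs is the only earlier proof we know of. They leave open whether one of the two restrictions suffices alone.

In this paper, we prove the corrected theorem for all qualitative problems whose triggered rules are disjunction-free, so unambiguity is unnecessary. The argument has two steps.

1. Choose a match for every token that triggers a rule. For each endpoint named in the rule, count the matches that have already passed it. Counts at consecutive times satisfy a conjunction of comparisons. Conversely, any rational solution of these comparisons gives back the matches when it is cut at suitable thresholds.
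2. The count vectors that are possible after a prefix of the plan are again described by a conjunction of comparisons. On $n$ counts there are at most $3^{(n+1)^2}$ inequivalent conjunctions, and they are the states of the DFA.

The automaton never selects a match, so there is no greedy choice to justify and no family of partial matches to keep ordered.

The word encoding and the separate checking of plans and rules come from [1]. The other tools are classical. Cumulative variables and threshold rounding are familiar from time-indexed formulations of scheduling with precedence constraints (see [10] for a guide to that literature). The second step is Fourier–Motzkin elimination, applied to sets that are a special case of the zones of timed verification [7]. Automata for order constraints between consecutive valuations appear in [6]. Our contribution is the reduction of synchronization rules to such constraints.

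Section 2 gives the definitions and Section 3 describes the fragment. Section 4 encodes plans as words and recognizes them. Section 5 contains the proof of the theorem. Section 6, which that proof does not need, deals with disjunctions, and Section 7 concludes.

## 2 Background

We only define the qualitative setting, in which durations are unrestricted.

**Definition 1 (State variables, timelines, and plans).** A *state variable* $x$ has a finite domain $V_x$ and a transition function $T_x:V_x\to 2^{V_x}$. A *token* for $x$ consists of a value in $V_x$ and a positive integer duration. A *timeline* for $x$ is a finite sequence of tokens in which value $v$ can only be followed by a value in $T_x(v)$. The first token starts at time $0$, and every other token starts when its predecessor ends. The total duration is the *horizon*. A *plan* over a finite set $\mathsf{SV}$ of state variables consists of one timeline for each variable, all with the same horizon.

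The *terms* $s(a)$ and $e(a)$ stand for the start and end times of the token named $a$. An *atom* has the form $p\le q$ or $p<q$, where $p$ and $q$ are terms. We write $p=q$ for $p\le q\wedge q\le p$.

**Definition 2 (Synchronization rules).** A *rule* has one of the forms

$$a_0[x_0=v_0]\to\mathcal E_1\vee\dots\vee\mathcal E_k\qquad\text{or}\qquad\top\to\mathcal E_1\vee\dots\vee\mathcal E_k,$$

called *triggered* and *triggerless*, respectively. Each $\mathcal E_j$ is an *existential statement*

$$\exists a_1[x_1=v_1]\dots a_\ell[x_\ell=v_\ell].\ \mathcal C,$$

where $\mathcal C$ is a conjunction of atoms over the *names* of the statement. These are $a_1,\dots,a_\ell$ and, in a triggered rule, the trigger $a_0$.

Fix a plan. A *match* of a statement assigns to each of its names $a[x=v]$ a token for $x$ with value $v$, in such a way that all atoms hold. As usual, two names may receive the same token. We identify a match with the map $h$ that sends each term to its time.

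A triggerless rule is *satisfied* if one of its statements has a match. A triggered rule is satisfied if every *trigger token*, that is, every token for $x_0$ with value $v_0$, is assigned to $a_0$ by a match of one of its statements.

**Definition 3 (Problems and solution plans).** A *qualitative planning problem* is a pair $P=(\mathsf{SV},S)$, where $S$ is a finite set of rules over $\mathsf{SV}$. A *solution plan* is a plan that satisfies every rule in $S$. We write $|P|$ for the length of the description of $P$.

## 3 The Conjunctive Fragment

Our only assumption is the following.

**Definition 4 (Conjunctive problems).** A qualitative planning problem is *conjunctive* if each of its triggered rules has exactly one existential statement.

Every eager problem in the sense of [5, Definition 3.1] is conjunctive. So is every disjunction-free eager problem in the sense of [1, Definition 6]. Both definitions place further conditions on the atoms. For instance, both exclude the following rule, taken from [5]:

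$$a_0[x_0=v_0]\to\exists a_1[x_1=v_1].\ s(a_0)\le s(a_1)\wedge s(a_1)\le e(a_0)\wedge e(a_0)\le e(a_1).\tag{1}$$

When a candidate for $a_1$ starts, a greedy automaton cannot know whether it will last long enough. We return to this rule in Section 5.2.

## 4 Plans as Words and a DFA Accepting Them

We use the encoding of [1]. Let $V=\bigcup_x V_x$ and

$$\Sigma=(\{-\}\times V)^{\mathsf{SV}}\ \cup\ \big((V\times V)\cup\{\circlearrowleft\}\big)^{\mathsf{SV}}.$$

A plan of horizon $m$ is *encoded* by the following word $\sigma_0\dots\sigma_{m-1}$, which is empty if $m=0$. We set $\sigma_0(x)=(-,v)$, where $v$ is the first value of $x$. For $0<i<m$, we set $\sigma_i(x)=(v,v')$ if at time $i$ a token for $x$ with value $v$ ends and one with value $v'$ starts. Otherwise, $\sigma_i(x)={\circlearrowleft}$.

The DFA $\mathcal T_{\mathsf{SV}}$ stores the current value $\nu(x)$ of each variable, and it also has an initial state and a sink.

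- The first letter must give each $x$ a pair $(-,v)$ with $v\in V_x$.
- Every later letter must give each $x$ either $\circlearrowleft$ or a pair $(\nu(x),v)$ with $v\in T_x(\nu(x))$.

If the letter passes the test, the automaton stores the new values. Otherwise it enters the sink, which is its only rejecting state. The tests restate Definition 1, so we have the following.

**Lemma 1.** *The DFA $\mathcal T_{\mathsf{SV}}$ accepts exactly the encodings of plans over $\mathsf{SV}$. It has $2+\prod_x|V_x|$ states.*

No letter records the end of the last tokens. For the analysis, we therefore append a marker $\sigma_m=\#$, with $\#(x)=(-,-)$ for all $x$. It is not part of the input.

We say that $\sigma$ *opens* $x=v$ if $\sigma(x)$ is a pair with second component $v$. A position $i\in\{0,\dots,m\}$ is a *boundary* of $x$ if $\sigma_i(x)\ne{\circlearrowleft}$. Thus, the tokens for $x$ with value $v$ start exactly at the positions whose letter opens $x=v$, and each ends at the next boundary of $x$.

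## 5 DFA Accepting Solution Plans

In Sections 5.1 and 5.2, we fix a rule $\mathcal R$, triggered or not, with a single existential statement. Let $\Gamma$ contain both $s(a)$ and $e(a)$ for every name $a$ of the statement, and let $n=|\Gamma|$.

### 5.1 Counting Matches

For vectors $c,c'\in\mathbb Q^\Gamma$ and $\sigma\in\Sigma\cup\{\#\}$, we write $c\xrightarrow{\sigma}c'$ if the conditions below hold. Intuitively, $c(p)$ and $c'(p)$ are the numbers of matches that have passed the term $p$ before and after reading $\sigma$.

- **(C1)** For every term $p$, we have $c(p)\le c'(p)$.
- **(C2)** For every atom $p\le q$, we have $c'(q)\le c'(p)$. For every atom $p<q$, we have $c'(q)\le c(p)$.
- **(C3)** For every name $a[x=v]$, if $\sigma$ does not open $x=v$, then $c'(s(a))=c(s(a))$.
- **(C4)** For every name $a[x=v]$, if $\sigma(x)={\circlearrowleft}$, then $c'(e(a))=c(e(a))$. Otherwise, $c'(e(a))=c(s(a))$.
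- **(C5)** If $\mathcal R$ has trigger $a_0[x_0=v_0]$ and $\sigma$ opens $x_0=v_0$, then $c(s(a_0))<c'(s(a_0))$.

A vector is *final* if all its coordinates equal the same number $\lambda$, where we require $\lambda>0$ if $\mathcal R$ is triggerless.

**Lemma 2.** *Let $\sigma_0\dots\sigma_{m-1}$ encode a plan, and let $\sigma_m=\#$. The plan satisfies $\mathcal R$ if and only if there is a sequence*

$$\mathbf 0=c_0\xrightarrow{\sigma_0}c_1\xrightarrow{\sigma_1}\cdots\xrightarrow{\sigma_m}c_{m+1}$$

*in which $c_{m+1}$ is final.*

*Proof.* Suppose that the plan satisfies $\mathcal R$. Let $H$ consist of one match for each trigger token, or of a single match if $\mathcal R$ is triggerless. Define

$$c_i(p)=|\{h\in H: h(p)<i\}|.$$

Then $c_0=\mathbf 0$, the vector $c_{m+1}$ is final with $\lambda=|H|$, and (C1) holds. Consider the step from $c_i$ to $c_{i+1}$.

- (C2) holds because $h(q)\le i$ implies $h(p)\le i$ for an atom $p\le q$, and implies $h(p)<i$ for an atom $p<q$.
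- (C3) holds because $h(s(a))=i$ is only possible if $\sigma_i$ opens $x=v$.
- For (C4), if $i$ is not a boundary of $x$, then no token for $x$ ends at $i$. If it is a boundary, then a token for $x$ ends at or before $i$ exactly when it starts before $i$.
- (C5) holds because $H$ contains a match for the trigger token that starts at $i$.

Conversely, take such a sequence, with final value $\lambda$, and a threshold $\theta$ with $0<\theta\le\lambda$. By (C1), each term $p$ has a unique position $h_\theta(p)=i$ such that $c_i(p)<\theta\le c_{i+1}(p)$. Moreover,

$$h_\theta(p)<i\iff c_i(p)\ge\theta\qquad(0\le i\le m+1).\tag{2}$$

We claim that $h=h_\theta$ is a match.

Consider an atom $p\le q$ or $p<q$, and let $i=h(q)$, so that $c_{i+1}(q)\ge\theta$. By (C2) and (2), we get $h(p)\le i$ or $h(p)<i$, respectively. Hence the atom holds.

Now consider a name $a[x=v]$. Coordinate $s(a)$ increases at position $h(s(a))$, so the letter there opens $x=v$, by (C3). Coordinate $e(a)$ increases at position $h(e(a))$, so this position is a boundary of $x$, by (C4). For every boundary $i$ of $x$, (C4) and (2) give

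$$h(e(a))\le i\iff h(s(a))<i.$$

Hence $h(e(a))$ is the first boundary of $x$ after $h(s(a))$, and the two positions delimit a token for $x$ with value $v$. This proves the claim.

If $\mathcal R$ is triggerless, the match $h_\lambda$ satisfies it. Otherwise, consider a trigger token starting at $i$, and let $\theta=c_{i+1}(s(a_0))$. By (C1) and (C5), we have $0\le c_i(s(a_0))<\theta\le\lambda$. Thus $h_\theta$ is a match with $h_\theta(s(a_0))=i$, as required. ∎

### 5.2 States and Transitions

A *comparison* is a constraint $u\le u'$ or $u<u'$ in which each side is a rational variable or the constant $0$. A *zone* is a subset of $\mathbb Q^\Gamma$ defined by a conjunction of comparisons on the coordinates. For $Z\subseteq\mathbb Q^\Gamma$ and $\sigma\in\Sigma\cup\{\#\}$, let

$$\delta(Z,\sigma)=\{c' : c\xrightarrow{\sigma}c'\text{ for some }c\in Z\}.$$

**Lemma 3.** *There are at most $3^{(n+1)^2}$ zones. If $Z$ is a zone, then so is $\delta(Z,\sigma)$.*

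*Proof.* A zone is given by a table that records the strongest comparison imposed on each ordered pair from $\Gamma\cup\{0\}$: none, $\le$, or $<$. This proves the bound.

For fixed $\sigma$, the condition "$c\in Z$ and $c\xrightarrow{\sigma}c'$" is a conjunction of comparisons. We eliminate the coordinates of $c$ one at a time. To eliminate $y$, first replace $y\le y$ and $y<y$, if present, by $0\le0$ and $0<0$. Then replace the comparisons involving $y$ by one comparison for each lower bound $l$ and each upper bound $u$ of $y$. This comparison is $l<u$ if either bound is strict, and $l\le u$ otherwise.

Since $\mathbb Q$ is dense and has no endpoints, the new conjunction holds exactly when some value of $y$ satisfies the old one. The last conjunction obtained defines $\delta(Z,\sigma)$. ∎

The DFA $\mathcal A_{\mathcal R}$ has the zones as states, $\{\mathbf 0\}$ as initial state, and $\delta$ as transition function. A zone $Z$ is accepting if $\delta(Z,\#)$ contains a final vector.

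After reading a word, $\mathcal A_{\mathcal R}$ is in the set of all vectors reachable from $\mathbf 0$ along that word. By Lemma 2, it accepts the encoding of a plan exactly when the plan satisfies $\mathcal R$.

As an example, take rule (1). Suppose that the first trigger token has started, then the first candidate for $a_1$ has started, and neither has ended. The current zone is

$$0<c(s(a_0)),\qquad 0\le c(s(a_1))\le c(s(a_0)),\qquad c(e(a_0))=c(e(a_1))=0.$$

It leaves open whether the candidate is used. If the candidate ends first, only vectors with $c(s(a_1))=0$ have a successor. If the trigger token ends first, only vectors with $c(s(a_1))=c(s(a_0))$ do.

### 5.3 The Automaton for a Problem

Let $P=(\mathsf{SV},S)$ be conjunctive. For a triggerless rule $\mathcal R$ with statements $\mathcal E_1,\dots,\mathcal E_k$, let $\mathcal A_{\mathcal R}$ be the product of the automata for the rules $\top\to\mathcal E_j$, accepting when some component accepts. Let $\mathcal A_P$ be the intersection automaton of all $\mathcal A_{\mathcal R}$ with $\mathcal R\in S$.

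**Theorem 1.** *Let $P$ be a qualitative planning problem whose triggered rules are disjunction-free. The intersection of $\mathcal A_P$ and $\mathcal T_{\mathsf{SV}}$ is a DFA that accepts exactly the encodings of the solution plans for $P$. It has size $2^{O(|P|^2)}$ and can be built in time $2^{O(|P|^2)}$.*

*Proof.* The language is correct by Lemmas 1 and 2. Let $n_1,\dots,n_t$ be the numbers of terms of the existential statements in $P$, so that $\sum_j(n_j+1)=O(|P|)$. By Lemmas 1 and 3, the number of states is at most

$$\Big(2+\prod_x|V_x|\Big)\prod_j3^{(n_j+1)^2}=2^{O(|P|^2)}.$$

The alphabet has size $2^{O(|P|\log|P|)}$, so the transition table obeys the same bound.

To build the automaton, use the tables of Lemma 3 as states. Elimination computes a transition in polynomial time, since there are only $O(n^2)$ distinct comparisons at any stage. It also decides acceptance: take the transition on $\#$, add the comparisons that define a final vector, eliminate all variables including $\lambda$, and check that $0<0$ is absent. ∎

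By Section 3, Theorem 1 includes the corrected theorem of [1, 5] under either definition of eagerness.

*Remark.* The grammar of [1] also admits numerals as terms. Its automaton does not treat them, and [5] excludes them from qualitative atoms, but they are easy to add. An atom between two numerals can be evaluated in advance. An atom between a numeral and an endpoint $p$ confines $p$ to an interval of positions, and Lemma 2 holds with the same proof if we require $c'(p)=c(p)$ outside that interval. The automaton then also counts positions up to the largest numeral plus one, which costs a factor $2^{O(|P|)}$.

## 6 Triggered Rules with Disjunctions

The statement printed in [1] also covers triggered rules with disjunctions. We show that it holds when the number of disjuncts is bounded, even without eagerness, and that it fails when this number is unrestricted.

**Proposition 1.** *Let $P$ be a qualitative planning problem whose triggered rules have at most $k\ge1$ statements each. The encodings of its solution plans are recognized by a DFA of size $2^{|P|^{O(k)}}$.*

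*Proof.* It suffices to treat one triggered rule and then take products as before. Give each statement its own *block* of coordinates, including its own copies of $s(a_0)$ and $e(a_0)$. Let $n$ be the total number of coordinates. At each step, require (C1)–(C4) in every block and (C5) in at least one. Call a vector final if it is constant on each block.

Lemma 2 carries over. In one direction, count each chosen match in the block of its statement. In the other, for a trigger token starting at $i$, apply the threshold in a block where (C5) holds at $i$.

In place of zones, use the sets defined by systems of non-strict comparisons and *clauses* of the following form. Every comparison involves only $0$ and variables of one block. A clause is a disjunction of strict comparisons, one for each block. Whenever $u<u'$ occurs in a clause, the system also contains $u\le u'$. The set $\{\mathbf 0\}$ and the step relation have this form, and at most $2^{(n+1)^2+(n+1)^{2k}}$ subsets of $\mathbb Q^n$ do. It remains to show that eliminating a variable $y$ preserves the form.

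First replace $y\le y$ and $y<y$ by $0\le0$ and $0<0$. Let $L$ and $U$ be the sets of non-strict lower and upper bounds of $y$. A clause contains $y$ in at most one comparison. Make the following replacements:

- the non-strict comparisons involving $y$ become $l\le u$, for all $l\in L$ and $u\in U$;
- each clause $(l<y)\vee C$ becomes the clauses $(l<u)\vee C$, for all $u\in U$;
- each clause $(y<u)\vee C$ becomes the clauses $(l<u)\vee C$, for all $l\in L$.

The new system has the required form and follows from the old one. Conversely, take a solution of the new system. If some rational lies strictly above all of $L$ and strictly below all of $U$, then choosing it for $y$ satisfies the old system. Otherwise, some $l\in L$ and $u\in U$ have the same value. With that value for $y$, each old constraint becomes one of the new ones. ∎

The failure for unrestricted disjunctions is due to [5, Section 5]. We include a short version of the lower bound, for rules that are eager in the original sense.

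**Proposition 2.** *For every $r\ge1$, there is a qualitative problem of size $O(r\log(r+1))$ that is eager in the sense of [1] and for which every DFA recognizing the encodings of solution plans has at least $2^{2^r}$ states.*

*Proof.* Take variables $x_0,\dots,x_{2r}$ with domain $\{0,1,2\}$ and unrestricted transitions, and the single rule

$$a_0[x_0=1]\to\bigvee_{j=1}^{2r}\exists b[x_j=1]\,d[x_j=2].\ s(a_0)=s(b)\wedge e(a_0)\le s(d).$$

Each of the three conditions in [1, Definition 6] applies only if the end of a non-trigger name occurs in an atom. No such term occurs here, so the rule is eager in that sense.

Consider plans in which all tokens have duration $1$, viewed as sequences of valuations. The *idle* valuation sets every variable to $0$. For $A\subseteq\{1,\dots,2r\}$, the *request* $A$ sets $x_0$ and all $x_j$ with $j\in A$ to $1$. The *grant* $A$ sets all $x_j$ with $j\in A$ to $2$. In both, the other variables are $0$.

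For a family $F$ of $r$-element subsets, let $w_F$ encode the requests in $F$, in any order, followed by the idle valuation. Let $g_B$ be the letter that leads from the idle valuation to the grant $B$. Then $w_Fg_B$ encodes a solution plan exactly when $B$ meets every member of $F$.

If $A\in F\setminus F'$, the complement $B$ of $A$ misses $A$ and meets every other $r$-element subset. Hence $w_Fg_B$ must be rejected and $w_{F'}g_B$ accepted. The words $w_F$ therefore lead to pairwise distinct states, and there are $2^{\binom{2r}{r}}\ge2^{2^r}$ of them. ∎

## 7 Conclusions

A disjunction-free qualitative rule holds in a plan exactly when a system of comparisons between consecutive count vectors is solvable. Eliminating the past counts yields a DFA of singly exponential size. This proves the corrected theorem of [1, 5] and answers the question in [5]: of the two restrictions that define eager rules there, the absence of disjunctions suffices alone. For qualitative problems, the size remains singly exponential under any fixed bound on the number of disjuncts per triggered rule. We have not determined whether the quadratic exponent in Theorem 1 is optimal.
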